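# Minimax risk bounds for latent-variable models via PAC-Bayesian label imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many models would be easy to learn if every observation came with its hidden label. We determine how much the loss of these labels can cost when they take $K$ values. If the labelled model can be learned at rate $d/n$ in squared Hellinger distance, the unlabelled one can be learned at rate $(d/n)\log(n/d)\log(Kn/d)$. If the labelled model is only known to be learnable at rate $\sqrt{d/n}$ in total variation, the rate becomes $(d\log(Kn/d)/n)^{1/3}$. If the labelled log-likelihood is concave in $d$ parameters, the squared Hellinger rate is $(d/n)\log(Kn/d)$, with no bound on parameters or covariates. All three rates are optimal, logarithms included. The upper bounds come from a PAC-Bayesian inequality in expectation, applied to priors that guess the missing labels. We give applications to mixtures of an arbitrary class and to mixtures of experts.

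## 1 Introduction and motivation

At least since Dempster et al. (1977), latent-variable models have been approached through the easier problem in which the latent variable is observed. A mixture is easy to fit once each point is assigned to a component, and so is a mixture of experts (Jacobs et al., 1991) once the responsible expert is known. The same contrast arises for autoregressive models trained with or without their intermediate tokens (Doron-Arad et al., 2026). This paper asks what can be guaranteed without the labels, knowing only that the problem is easy with them.

Let $(X,Y,Z)$ take values in $\mathcal X\times\mathcal Y\times[K]$, where $[K]=\{1,\dots,K\}$. The covariate $X$ has an unknown law $\mu$ and may be absent. Given $X=x$, the pair $(Y,Z)$ has a density $p(y,z|x)$ with respect to the product of a $\sigma$-finite measure $\nu$ and the counting measure. We see only $W=(X,Y)$, and we want to estimate
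$$\bar p(y|x)=\sum_{z=1}^K p(y,z|x).$$
For two conditional densities, of $Y$ or of $(Y,Z)$, put
$$h^2(f,g)=\frac12\,\mathbb E_X\!\int(\sqrt f-\sqrt g)^2,\qquad \mathrm{tv}(f,g)=\frac12\,\mathbb E_X\!\int|f-g|.$$
Recall that $h^2\le \mathrm{tv}\le\sqrt2\,h$, and that summing out $z$ does not increase either distance.

Suppose that $d/\varepsilon^2$ labelled observations suffice for error $\varepsilon$. The general method of Ashtiani et al. (2018), stated for mixtures, tries all $K^{d/\varepsilon^2}$ labellings and selects one of the resulting estimates. It needs of order $d\log K/\varepsilon^4$ observations. Bounds close to $\varepsilon^{-2}$ are known under additional structure: a compression scheme (Ashtiani et al., 2020), VC-subgraph components (Lecestre, 2023), or bounded parameters and covariates (Montuelle and Le Pennec, 2014; Nguyen et al., 2023). As far as we know, the correct order without such structure has remained open.

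We settle this question. In Hellinger distance the answer is $\varepsilon^{-2}$ times two logarithms. In total variation it is $\varepsilon^{-3}$ times one logarithm. For models whose labelled log-likelihood is concave, the usual setting of the EM algorithm, it is $\varepsilon^{-2}$ times one logarithm.

The gain over enumeration has a simple source. A learner does not need the true labels, since any labelling drawn from their conditional law serves equally well. A PAC-Bayesian bound therefore charges only the divergence between this law and our guess of it. This can be far smaller than the entropy of the labels.

Section 2 defines the estimators and states the upper and lower bounds. Section 3 treats two applications, and Section 4 discusses limitations. Proofs are collected in Appendix A.

## 2 Main result

### 2.1 PAC-Bayesian framework

We observe $2n$ independent copies $W_1,\dots,W_n,W_1',\dots,W_n'$ of $W$. Spaces are standard Borel and densities are jointly measurable. We abbreviate $q(y|x)$ to $q(w)$. For a density $p$ of $(Y,Z)$, we write $p(z|w)$ for the conditional law of the label, taken to be uniform where $\bar p(w)=0$. The Kullback–Leibler divergence is denoted by $\mathcal K$. The letters $c,C$ and the signs $\lesssim,\asymp$ refer to positive universal constants.

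The first half of the sample will provide a finite family $(q_s)_{s\in S}$ of conditional densities of $Y$, and a prior $\pi$ on $S$. The second half compares these candidates through one of the scores
$$\psi^{h}(q,q';w)=\frac{\sqrt{q'(w)}-\sqrt{q(w)}}{\sqrt{q'(w)}+\sqrt{q(w)}},\qquad 
\psi^{\rm tv}(q,q';w)=\chi(w)-\int\chi(x,\cdot)\,\frac{q+q'}2(\cdot|x)\,d\nu,$$
where $0/0=0$ and $\chi=\frac12\operatorname{sign}(q'-q)$. The first is the score of $\rho$-estimation (Baraud and Birgé, 2018). The second is a Scheffé test (Devroye and Lugosi, 2001). Both are antisymmetric in $(q,q')$ and bounded by one in absolute value.

For $\lambda\in(0,1]$, let
$$T(s,s')=\sum_{i=1}^n\psi(q_s,q_{s'};W_i'),\qquad V(s)=\log\sum_{s'}\pi(s')e^{\lambda T(s,s')}.$$
The Gibbs posterior and its mean are
$$\hat\rho_\lambda(s)\propto e^{-V(s)}\pi(s),\qquad \hat q=\sum_s\hat\rho_\lambda(s)\,q_s. \tag{1}$$
All Hellinger bounds below use $\psi^h$ and $\lambda=1/24$.

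### 2.2 Risk bounds

#### 2.2.1 Assumptions

Let $d\ge1$ be an integer. Each upper bound for the latent-variable problem uses just one of the following conditions.

**Assumption 1 (Labelled learner, Hellinger distance).** There are estimators $\hat p_t$, $t\ge0$, based on $t$ independent copies of $(X,Y,Z)$, and known numbers $r_t\in(0,1]$, such that $\mathbb E\,h^2(p,\hat p_t)\le r_t$ for every distribution in the model. We say that the assumption holds *with dimension $d$* if $r_t=\min(1,d/t)$.

**Assumption 2 (Labelled learner, total variation).** There are such estimators with $\mathbb E\,\mathrm{tv}(p,\hat p_t)\le r_t:=\min(1,\sqrt{d/t})$ for all $t\ge0$.

**Assumption 3 (Convex level sets).** The density $p=p_{\theta^*}$ belongs to a family $(p_\theta)_{\theta\in\Theta}$ with $\Theta\subset\mathbb R^d$. For all $(x,y,z)$ and $\ell>0$, the set $\{\theta\in\Theta:p_\theta(y,z|x)\ge\ell\}$ is a closed convex subset of $\mathbb R^d$.

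In Assumptions 1 and 2 the learner is a black box, and its output need not belong to the model. Assumption 3 holds whenever $\Theta$ is closed and convex and $\log p_\theta$ is concave and upper semicontinuous in $\theta$. The observed likelihood $\bar p_\theta$ may still have many modes.

**Remark 1.** Assumption 3 gives no bound on the VC dimension, even for $K=1$. For example, let $X$ be a planar convex body of unit area and let $Y$ be uniform on $\theta+X$. Such bodies can cut out any subset of finitely many points on a suitable circular arc, so these densities have infinite VC dimension. Results for VC classes, such as those of Baraud and Chen (2020) and Lecestre (2023), therefore do not cover this assumption.

#### 2.2.2 Main results

We begin with an oracle inequality in expectation. It is a variant of the relative bounds of Catoni (2007), see also Alquier (2024), and of the test-based posteriors of Baraud and Birgé (2020) and Baraud (2024).

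**Theorem 1.** *Fix the family $(q_s)$ and the prior $\pi$. For every distribution $\rho$ on $S$,*
$$\mathbb E\,h^2(\bar p,\hat q)\le 38\,\mathbb E_{s\sim\rho}h^2(\bar p,q_s)+\frac{288\,\mathcal K(\rho\|\pi)}n. \tag{2}$$
*With the score $\psi^{\rm tv}$ and any $\lambda\in(0,1]$,*
$$\mathbb E\,\mathrm{tv}(\bar p,\hat q)\le 6\,\mathbb E_{s\sim\rho}\mathrm{tv}(\bar p,q_s)+4\lambda+\frac{4\,\mathcal K(\rho\|\pi)}{\lambda n}. \tag{3}$$

We now build the prior under Assumption 1 or 2. Fix $m\le n$ and take $S=[K]^m$. For $z\in S$, let $\hat p_t^{\,z}$ be the output of the labelled learner on $(W_1,z_1),\dots,(W_t,z_t)$. The candidate $q_z$ is $\hat p_m^{\,z}$ with the label summed out, and
$$\pi(z)=\prod_{t=0}^{m-1}\Big[(1-r_t)\,\hat p_t^{\,z}(z_{t+1}|W_{t+1})+\frac{r_t}K\Big]. \tag{4}$$
Thus the learner guesses the labels one at a time and is retrained on its own guesses. The mechanism is that of sequential imputation (Kong et al., 1994).

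From here on $n\ge2d$, and we put
$$L=\log(eKn/d).$$

**Theorem 2.** *Under Assumption 1, the estimator defined by (1) and (4) satisfies*
$$\mathbb E\,h^2(\bar p,\hat q)\le 38\,r_m+\frac{1728}n\sum_{t=0}^{m-1}r_t\log\frac{e^2K}{r_t}. \tag{5}$$
*In particular, with dimension $d$ and $m=n$,*
$$\mathbb E\,h^2(\bar p,\hat q)\le C\,\frac{dL}n\log\frac{en}d.$$

**Remark 2.** The proof takes $\rho$ to be the true conditional law of the labels. Its divergence from (4) is the cumulative logarithmic regret of the learner in predicting them, which Assumption 1 controls in expectation. The use of the chain rule follows Yang and Barron (1999). Paying a divergence in place of an entropy is the bits-back principle of Hinton and van Camp (1993).

**Theorem 3.** *Under Assumption 2, let $\varepsilon\in(0,1]$ satisfy $m:=\lceil d/\varepsilon^2\rceil\le n$. Use (1) and (4) with $\psi^{\rm tv}$ and $\lambda=\varepsilon$. Then*
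$$\mathbb E\,\mathrm{tv}(\bar p,\hat q)\le 10\varepsilon+\frac{72\,d\log(e^2K/\varepsilon)}{n\varepsilon^2}. \tag{6}$$
*If $dL\le n$, the choice $\varepsilon=(dL/n)^{1/3}$ gives $\mathbb E\,\mathrm{tv}(\bar p,\hat q)\le C(dL/n)^{1/3}$.*

Under convexity it is enough to guess $d$ labels, and this saves a logarithm.

**Theorem 4.** *Under Assumption 3, one can construct from $W_1,\dots,W_n$ a list of at most $e^{4dL}$ parameters such that the estimator (1), with the uniform prior on the corresponding densities $\bar p_\theta$, satisfies*
$$\mathbb E\,h^2(\bar p,\hat q)\le C\,\frac{dL}n.$$

None of the three rates can be improved.

**Theorem 5.** *Let $K\ge2$ and $n\ge d\log^2(eK)$. In each case below there is a model on which every estimator based on $2n$ unlabelled observations has the stated worst-case risk.*

*(a) Assumption 1 holds with dimension $2d$, and the $h^2$-risk is at least $c\,(dL/n)\log(en/d)$.*

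*(b) Assumption 2 holds with $4d$ in place of $d$, and the $\mathrm{tv}$-risk is at least $c\,(dL/n)^{1/3}$.*

*(c) The function $\log p_\theta$ is continuous and concave on $\Theta=[1,K]^d$, and the $h^2$-risk is at least $c\,dL/n$.*

**Remark 3.** The two distances behave differently for the following reason. A learner with total variation error $\varepsilon$ may ignore a region of mass $\varepsilon$. Among $d/\varepsilon^2$ observations, about $d/\varepsilon$ fall in that region, and each of their labels can carry new information. With Hellinger error $\varepsilon$, the ignored mass is only $\varepsilon^2$, which leaves about $d$ such labels at each scale.

#### Examples

**Example 1 (Nonparametric rates).** Suppose $r_t=\min(1,(d/t)^\beta)$ with $0<\beta<1$, and $dL\le n$. Taking $m=\lceil n/L\rceil$ in (5) gives the bound $C(1-\beta)^{-1}(dL/n)^\beta$. Hiding the labels does not worsen the exponent.

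**Example 2 (Exponential families with hidden coordinates).** Let $p_\theta(y,z|x)\propto\exp\langle\theta,\phi(x,y,z)\rangle$, on a closed convex set where the normalizing constants are finite. Theorem 4 applies for every feature map $\phi$. For a Boltzmann machine with $d$ parameters and $H$ hidden binary units, it gives the rate $d(H+\log(en/d))/n$, whatever the size of the weights.

## 3 Applications

### 3.1 Mixtures of an arbitrary class

Let $\mathcal F$ be any class of densities on $\mathcal Y$. A $k$-mixture is a density $\sum_{j\le k}w_jf_j$, with unknown weights $w_j$ and unknown components $f_j\in\mathcal F$. The hidden label is the index of the component.

**Theorem 6.** *Let $0<\varepsilon\le1/2$.*

*(a) Suppose $\mathcal F$ can be learned from $t$ observations with $h^2$-risk at most $d/t$, for all $t\ge1$. Then its $k$-mixtures can be learned to expected Hellinger error $\varepsilon$ from*
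$$C\,\frac{kd}{\varepsilon^2}\log\frac1\varepsilon\,\log\frac k\varepsilon$$
*observations.*

*(b) Suppose $\mathcal F$ can be learned with $\mathrm{tv}$-risk at most $\sqrt{d/t}$, for all $t\ge1$. Then its $k$-mixtures can be learned to expected total variation error $\varepsilon$ from $Ckd\,\varepsilon^{-3}\log(k/\varepsilon)$ observations.*

*(c) For every sufficiently small $\varepsilon$, there is a class with $\mathrm{tv}$-risk at most $4\sqrt{d/t}$ for all $t\ge1$ whose $2$-mixtures require $cd/\varepsilon^3$ observations for expected total variation error $\varepsilon$.*

**Remark 4.** Under either hypothesis, the theorem of Ashtiani et al. (2018) gives order $kd\log k/\varepsilon^4$ in total variation. Parts (b) and (c) show that the right exponent for their problem is three. Part (a) reaches exponent two without assuming a compression scheme or a VC bound.

### 3.2 Classification with mixtures of experts

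Let $X\in\mathbb R^D$ and $Y\in\{-1,1\}$. A softmax gate with $k$ logistic experts has labelled density
$$p_\theta(y,z|x)=\frac{e^{\langle a_z,x\rangle}}{\sum_{j\le k}e^{\langle a_j,x\rangle}}\cdot\frac1{1+e^{-y\langle b_z,x\rangle}},\qquad\theta=(a_j,b_j)_{j\le k}\in\mathbb R^{2kD}.$$
Let $R(\hat q)$ be the misclassification probability of the rule that predicts $1$ when $\hat q(1|x)\ge1/2$. Let $R^*$ be the Bayes risk.

**Theorem 7.** *Let $n\ge4kD$ and $\Delta_n=kD\log(en/D)/n$. For every $\mu$ and $\theta^*$, the estimator of Theorem 4 satisfies $\mathbb E\,h^2(\bar p,\hat q)\le C\Delta_n$. If moreover $\mathbb P\{0<|2\bar p(1|X)-1|<\gamma\}=0$ for some $\gamma>0$, then*
$$\mathbb E\,R(\hat q)-R^*\le C\Delta_n/\gamma.$$

**Remark 5.** The Hellinger bound also holds for Gaussian linear experts with unknown variances $\sigma_j^2$, whose log-densities are concave in $(1/\sigma_j,b_j/\sigma_j)$. In contrast with Montuelle and Le Pennec (2014) and Nguyen et al. (2023), the covariates may be unbounded, the gates arbitrarily sharp and the variances arbitrarily small. The passage to misclassification risk is the low-noise comparison of Bartlett et al. (2006), which Mai (2024) combines with PAC-Bayesian bounds in expectation.

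## 4 Concluding discussions

We have found the worst-case statistical cost of hiding a finite label, up to universal constants, under three descriptions of the labelled problem. The cost is logarithmic in Hellinger distance and polynomial in total variation.

The results have limitations. The estimators sum over exponentially many candidates, and we make no claim of computational efficiency. The model is assumed to be well specified. Assumptions 1 and 2 concern all sample sizes, whereas enumeration uses the labelled learner at a single one. Finally, the lower bounds are attained by specially constructed models, so a particular family may admit smaller logarithmic factors.

## A Proofs

### A.1 Proofs for Section 2

**Proof of Theorem 1.** Let $\delta(s)$ stand for $h^2(\bar p,q_s)$ or $\mathrm{tv}(\bar p,q_s)$. We first show that
$$\mathbb E\,e^{\lambda T(s,s')}\le\exp\{n(\alpha\delta(s)-\beta\delta(s')+\kappa)\} \tag{7}$$
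for suitable $\alpha,\beta,\kappa$. Since $|\lambda\psi|\le1$, we have $\mathbb E e^{\lambda\psi}\le\exp(\lambda\mathbb E\psi+\lambda^2\mathbb E\psi^2)$. By independence, it suffices to bound two moments.

For $\psi^h$, work in $L^2(\mu\otimes\nu)$. Put $f=\sqrt{\bar p}$, $g=\sqrt{q_s}$, $g'=\sqrt{q_{s'}}$ and $u=(g+g')/2$. Let $a=\|f-g\|$ and $b=\|f-g'\|$. Then $2u\psi=g'-g$ and $\int u^2\psi=0$. Expanding $f^2$ around $u$ gives
$$\mathbb E\psi=\int(f-u)(g'-g)+\int(f-u)^2\psi\le\frac{a^2-b^2}2+\frac{(a+b)^2}4\le\frac{3a^2}2-\frac{b^2}6.$$
Also,
$$\mathbb E\psi^2\le(\|u\psi\|+\|f-u\|)^2\le(a+b)^2\le2a^2+2b^2.$$
As $a^2=2\delta(s)$ and $b^2=2\delta(s')$, inequality (7) holds at $\lambda=1/24$ with $(\alpha,\beta,\kappa)=(19/144,\,1/144,\,0)$.

For $\psi^{\rm tv}$,
$$\mathbb E\psi=\int\chi\,(\bar p-q_s)-\tfrac12\mathrm{tv}(q_s,q_{s'})\le\tfrac32\delta(s)-\tfrac12\delta(s').$$
So (7) holds with $(\alpha,\beta,\kappa)=(3\lambda/2,\,\lambda/2,\,\lambda^2)$.

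Now put $\Xi=\sum_s\pi(s)e^{-V(s)}$ and $F=n(\alpha\,\mathbb E_\rho\delta+\kappa)+\mathcal K(\rho\|\pi)$. Jensen's inequality and (7) give $\mathbb EV(s)\le n(\alpha\delta(s)+\kappa)$. The Donsker–Varadhan inequality gives $-\log\Xi\le\mathbb E_\rho V+\mathcal K(\rho\|\pi)$. Hence $\mathbb E[-\log\Xi]\le F$.

Applying the Donsker–Varadhan inequality to $V(s)$, and using antisymmetry, we get
$$n\beta\delta(s)-V(s)\le F+\mathbb E_{s'\sim\rho}\big[\lambda T(s',s)-n(\alpha\delta(s')-\beta\delta(s)+\kappa)\big].$$
By Jensen's inequality and (7), it follows that $\mathbb E\,e^{n\beta\delta(s)-V(s)}\le e^F$ for every $s$. Finally,
$$n\beta\,\mathbb E_{\hat\rho_\lambda}\delta\le\log\sum_s\pi(s)e^{n\beta\delta(s)-V(s)}-\log\Xi,$$
and the expectation of the right side is at most $2F$. Both losses are convex in the estimate, so the risk of $\hat q$ is at most $2F/(n\beta)$. This gives (2) and (3). ∎

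**Proof of Theorem 2.** Condition on the first half of the sample and apply (2) with
$$\rho(z)=\prod_{t=1}^mp(z_t|W_t).$$
Now average over the first half. When $z\sim\rho$, the pairs $(W_t,z_t)$ are independent copies of $(W,Z)$. Therefore
$$\mathbb E\,\mathbb E_{z\sim\rho}h^2(\bar p,q_z)\le\mathbb E\,h^2(p,\hat p_m)\le r_m.$$
The factor with index $t$ in (4) is a distribution for $z_{t+1}$, determined by $W_{t+1}$ and the first $t$ pairs. Moreover, $W_{t+1}$ is independent of those pairs. The chain rule and Lemma 1 give
$$\mathbb E\,\mathcal K(\rho\|\pi)\le\sum_{t=0}^{m-1}2\log\frac{e^2K}{r_t}\,\big(2\,\mathbb Eh^2(p,\hat p_t)+r_t\big)\le6\sum_{t=0}^{m-1}r_t\log\frac{e^2K}{r_t}. \tag{8}$$
This proves (5). With dimension $d$ and $m=n$, we have $\sum_{t<n}r_t\le2d\log(en/d)$ and $\log(e^2K/r_t)\le2L$, which gives the second claim. ∎

**Proof of Theorem 3.** Use the same $\rho$. Since $h^2\le\mathrm{tv}$, inequality (8) still holds. Here $r_m\le\varepsilon$, while $r_t\ge\varepsilon$ for $t<m$, and
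$$\sum_{t<m}r_t\le1+2\sqrt{d(m-1)}\le3d/\varepsilon.$$
Substitution in (3) gives (6). For $\varepsilon=(dL/n)^{1/3}\le1$, we have $\varepsilon\ge\varepsilon^2\ge d/n$. Thus $m\le n$ and $\log(e^2K/\varepsilon)\le2L$, and the last claim follows. ∎

**Proof of Theorem 4.** The proof combines a tournament, in the spirit of Lugosi and Mendelson (2020), with sample compression (Littlestone and Warmuth, 1986). The tournament is needed because the true likelihood values are unknown and may be of any magnitude.

*Step 1: the list.* Put $A=e^L=eKn/d$ and $\Gamma=\{(1+d/n)^j:j\in\mathbb Z\}$. For $u>0$, let $\lfloor u\rfloor_\Gamma$ be the largest element of $\Gamma$ not exceeding $u$. Since $n\ge2d$, it is at least $2u/3$. Define
$$\mathcal B=\{b\in\Gamma^n:\ \text{some }\theta\text{ has }\bar p_\theta(W_i)\ge b_i\text{ for all }i\},\qquad G(b,b')=\#\{i:b_i'\ge Ab_i\}.$$
Almost surely, this countable set contains $b^*=(\lfloor\bar p(W_i)\rfloor_\Gamma)_{i\le n}$. Let $\tilde b\in\mathcal B$ minimize $\max_{b'\in\mathcal B}G(b,b')$, with ties broken in a fixed order.

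For $I\subset[n]$, labels $z\in[K]^I$ and positive levels $\ell=(\ell_i)_{i\in I}$, let $\theta(I,z,\ell)$ be the point of least Euclidean norm in
$$\{\theta:\ p_\theta(Y_i,z_i|X_i)\ge\ell_i\text{ for all }i\in I\}.$$
If $I$ or this set is empty, use a fixed $\theta_0\in\Theta$ instead. The list consists of all $\theta(I,z,\ell)$ with $|I|\le d$ and $\ell_i\in\Gamma\cap[A^{-3}\tilde b_i,A\tilde b_i]$.

Each of these intervals contains at most $1+8Ln/d\le A^3$ grid points. There are at most $(en/d)^d$ sets $I$. The list thus has at most $(en/d)^d(KA^3)^d=e^{4dL}$ elements.

*Step 2: $b^*$ is rarely beaten.* Let $H=\max_{b\in\mathcal B}G(b^*,b)$. We claim that $\mathbb EH\le3dL$.

For fixed $I$ with $|I|\le d$ and fixed $z\in[K]^I$, put
$$\vartheta_{I,z}=\theta\big(I,z,(Ab_i^*/K)_{i\in I}\big),\qquad U_{I,z}=\#\{i\notin I:\ \bar p_{\vartheta_{I,z}}(W_i)\ge Ab_i^*/K\}.$$
The point $\vartheta_{I,z}$ depends only on $(W_i)_{i\in I}$. Given these variables, the counted events are independent. By Markov's inequality for the likelihood ratio, each has probability at most $3K/(2A)=3d/(2en)$. Hence
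$$\mathbb Ee^{U_{I,z}}\le\exp\{3(e-1)d/(2e)\}\le e^d.$$
There are at most $A^d$ pairs $(I,z)$, so $\mathbb E\max U_{I,z}\le dL+d$.

Take any $b\in\mathcal B$, with witness $\theta$, and let $J'=\{i:b_i\ge Ab_i^*\}$. For each $i\in J'$, some label $z_i$ satisfies $p_\theta(Y_i,z_i|X_i)\ge Ab_i^*/K$. By Lemma 2, all these inequalities also hold at $\vartheta_{I,z_I}$ for some $I\subset J'$ with $|I|\le d$. Thus $|J'|\le d+\max U_{I,z}$, which proves the claim.

*Step 3: most true levels are available.* Let $Z_i$ be the unobserved labels and $\ell_i^*=\lfloor p(Y_i,Z_i|X_i)\rfloor_\Gamma$. Define
$$J=\{i:\ A^{-1}<\tilde b_i/b_i^*<A\ \text{ and }\ p(Z_i|W_i)\ge1/A\}.$$
Both $G(b^*,\tilde b)$ and $G(\tilde b,b^*)$ are at most $H$, the second by the choice of $\tilde b$. Also, $\mathbb P\{p(Z|W)<1/A\}\le K/A\le d/n$. Consequently,
$$\mathbb E(n-|J|)\le6dL+d\le7dL.$$
For $i\in J$ we have
$$A^{-3}\tilde b_i\le\frac{2b_i^*}{3A}\le\ell_i^*\le b_i^*\le A\tilde b_i.$$

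Write $\theta_I=\theta(I,Z_I,\ell_I^*)$. The constraints $p_\theta(Y_i,Z_i|X_i)\ge\ell_i^*$, $i\in J$, are satisfied by $\theta^*$. By Lemma 2, they are also satisfied by $\theta^\circ=\theta_I$ for some $I\subset J$ with $|I|\le d$. The last display shows that $\theta^\circ$ is in the list.

*Step 4: $\theta^\circ$ is accurate.* Let
$$v(\theta)=\mathbb P\{p_\theta(Y,Z|X)<\lfloor p(Y,Z|X)\rfloor_\Gamma\}.$$
For fixed $I$ with $|I|\le d$, let $U_I$ count the indices $i\notin I$ with $p_{\theta_I}(Y_i,Z_i|X_i)<\ell_i^*$. Given the labelled observations in $I$, this count is binomial with at least $n/2$ trials and success probability $v(\theta_I)$. Therefore $\mathbb E\exp\{nv(\theta_I)/4-U_I\}\le1$, and
$$\mathbb E\max_{|I|\le d}\{nv(\theta_I)/4-U_I\}\le dL.$$
The count for $\theta^\circ$ is at most $n-|J|$, so $\mathbb Ev(\theta^\circ)\le32dL/n$. For every $\theta$,
$$h^2(\bar p,\bar p_\theta)\le\mathrm{tv}(p,p_\theta)=\mathbb E\Big(1-\frac{p_\theta(Y,Z|X)}{p(Y,Z|X)}\Big)_+\le v(\theta)+\frac dn.$$
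The best element of the list therefore has expected squared Hellinger error at most $33dL/n$. Apply (2), conditionally on the first half, with $\rho$ the point mass at that element. ∎

**Proof of Theorem 5.** Put $N=n/d$. The hypothesis gives $L\le2\sqrt N$. We use the model of Lemma 3: the covariate selects a uniform block $i\in[d]$, and $Y$ has density $f_{\theta_i}$, one of $M$ perturbations of size $\eta$ of the uniform law. In each part we add a label, conditionally independent of $Y$ given $X$, that makes the labelled problem easy.

*(a)* Let $J=\max(2,\lfloor\frac18\log_2N\rfloor)$ and $X=(i,j,u)$. Independently of $i$, the level $j\in[J]$ has probability $2^{-j}$, and $j=0$ receives the remaining mass. Given $j$, the position $u$ is uniform on $[2^j]$.

The parameter of block $i$ is a word
$$\theta_i=(u_{ij},z_{ij})_{j\le J}\in\prod_{j=1}^J\big([2^j]\times[K-1]\big),$$
and $M$ is the number of such words. Set $Z=z_{ij}$ if $j\ge1$ and $u=u_{ij}$, and $Z=K$ otherwise. A labelled observation then reveals the letter $(u_{ij},z_{ij})$ with probability $4^{-j}/d$.

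We have $\log M\asymp J(J+\log K)\asymp L\log(eN)$ and $4^J\le16N^{1/4}$. Hence $4^J\log M/N$ is bounded. Take $\eta^2=c\log M/N$, with $c\le1/8$ small enough that $\eta^2\le4^{-J}$. Lemma 3 gives the stated lower bound.

It remains to check Assumption 1. The labelled learner predicts $Z=K$ except at the letters it has seen. In block $i$ it uses $f_{\theta_i}$ if it has seen the whole word, and the uniform density otherwise. Since $h^2(f_a,1)\le\eta^2/2$, its risk at sample size $t=sd$ is at most
$$\sum_{j=1}^J4^{-j}e^{-s4^{-j}}+\frac{\eta^2}2\sum_{j=1}^Je^{-s4^{-j}}\le\frac43\int_0^\infty e^{-sx}dx+\frac{\eta^2}2\sum_{j=1}^J\frac{4^j}s\le\frac2s.$$

*(b)* Let $J=\max(16,\lceil(N/L)^{1/3}\rceil)$ and $Q=J(K-1)$. Since $N/L\ge\sqrt N/2$, we have $J\asymp(N/L)^{1/3}$ and $\log Q\gtrsim L$. Now take $X=(i,j,u)$ uniform on $[d]\times[J]\times[J]$, and define $Z$ as in (a).

Restrict the words $\theta_i\in([J]\times[K-1])^J$ to a maximal code with pairwise Hamming distances greater than $J/2$. A ball of radius $J/2$ has at most $2^JQ^{J/2}\le Q^{3J/4}$ elements, so the code has size $M\ge Q^{J/4}$. Since $J^3L\ge N$, the choice $\eta=c/J$ satisfies the condition of Lemma 3 for a small $c\le1$. This gives the lower bound.

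The labelled learner recovers a word once at most half of its letters are unseen. By Markov's inequality, this fails in a given block with probability at most
$$2e^{-t/(dJ^2)}\le J\sqrt{d/t},$$
where we used $e^{-x}\le1/(2\sqrt x)$. In that case it outputs $Z=K$ and the uniform density. The error conditional on the block is then at most $1/J+\eta/2\le2/J$. The risk is therefore at most $2\sqrt{d/t}$.

*(c)* Let $J=4\lceil N^{1/8}\rceil$ and $M=J(K-1)$, so that $\log M\asymp L$. Cut $[1,K]$ into $M$ intervals of length $1/J$, with centres $\tau_a$. Fix a smooth $\varphi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$, with $\varphi(0)=1$. For $\tau\in[1,K]$, define
$$f^\tau(y)=1+\eta\sum_{a=1}^My_a\,\varphi(J(\tau-\tau_a)),\qquad g^\tau(z)\propto e^{-(z-\tau)^2/2}\quad(z\in[K]).$$
Take $X=i$ and $p_\theta(y,z|i)=f^{\theta_i}(y)\,g^{\theta_i}(z)$.

The normalizing sum of $g^\tau$ is at most $1+\sqrt{2\pi}$. Two consecutive labels enclosing $\tau$ thus have probability at least $1/6$ each. It follows that
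$$\partial_\tau^2\log g^\tau(z)=-\operatorname{Var}_{g^\tau}(Z)\le-1/36.$$
If $\eta\le1/2$, then $\partial_\tau^2\log f^\tau\le(\partial_\tau^2f^\tau)/f^\tau\le2\eta J^2\|\varphi''\|_\infty$.

Take $\eta^2=c\log M/N$. Then $\eta^2J^4\lesssim cL/\sqrt N\le2c$. For small $c$, therefore, $\eta\le1/2$ and $\log p_\theta$ is concave. Since $f^{\tau_a}=f_a$, Lemma 3 applies to the parameters whose coordinates are centres. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 6.** *(a) and (b).* Given $t$ labelled observations, let $N_j$ be the number from component $j$. Estimate $w_j$ by $\hat w_j=N_j/t$, and apply the learner for $\mathcal F$ to each group, with an arbitrary output for an empty group. For $w_j>0$ we have $\mathbb E(N_j+1)^{-1}\le1/(tw_j)$. Hence
$$\sum_jw_j\,\mathbb E\min(1,d/N_j)\le\sum_jw_j\,\mathbb E\frac{2d}{N_j+1}\le\frac{2kd}t.$$
The binomial variances give $2\,\mathbb Eh^2(w,\hat w)\le k/t$ and $\mathbb E\,\mathrm{tv}(w,\hat w)\le\frac12\sqrt{k/t}$. By the triangle and Jensen inequalities, the labelled risk is at most $5kd/t$ in case (a), and at most $\sqrt{5kd/t}$ in case (b).

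Take $K=k$ and $m=\lceil5kd/\varepsilon^2\rceil$. In case (a), $r_m\le\varepsilon^2$ and the sum in (5) is at most $Ckd\log(1/\varepsilon)\log(k/\varepsilon)$. In case (b), use (6) with $5kd$ in place of $d$. The stated sample sizes give error at most $C\varepsilon$, and rescaling $\varepsilon$ proves both claims.

*(c)* Let $J=\lfloor1/(65\varepsilon)\rfloor$ and $\eta=1/J$. Choose words in $\{-1,1\}^J$ greedily, each at distance greater than $J/4$ from all earlier words and their negatives. By Hoeffding's inequality, the resulting code $\mathcal C$ has size $M\ge e^{J/8}/2$. Identify $\mathcal C$ with $[M]$.

The class $\mathcal F$ is indexed by $\theta\in\mathcal C^d$ and $\sigma\in\{-1,1\}$. To draw an observation, choose $i$ uniformly in $[d]$. With probability $1/J$, output the tag $(i,j,\sigma\theta_{ij})$, with $j$ uniform in $[J]$. Otherwise output $(i,Y)$ with $Y\sim f_{\theta_i}$, as in Lemma 3.

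The tags determine $\sigma\theta_i$, and hence the law of block $i$, once at most $J/4$ coordinates are unseen. This fails with probability at most $4e^{-t/(dJ^2)}\le2J\sqrt{d/t}$. On failure, using the uniform law of $Y$ in that block has conditional error at most $2/J$. Thus $\mathcal F$ has risk at most $4\sqrt{d/t}$.

The equal mixture of the two signs is $(1-1/J)P_\theta+U/J$, where $P_\theta$ is the law in Lemma 3 and $U$ is uniform on the tags. Its samples can be simulated from samples of $P_\theta$. Choosing the nearest such mixture turns an estimate with error $\xi$ into an estimate of $P_\theta$ with error at most $4\xi$. By Lemma 3, the worst-case risk is at least $1/(64J)>\varepsilon$ whenever $n\le dJ^2\log M/8$. This threshold is of order $d/\varepsilon^3$. ∎

**Proof of Theorem 7.** Both factors of $p_\theta$ are continuous and log-concave in $\theta$. Theorem 4 with $d=2kD$ and $K=k$ gives the first claim.

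Let $h_x$ be the Hellinger distance between $\bar p(\cdot|x)$ and $\hat q(\cdot|x)$. If our rule differs from the Bayes rule at $x$, then
$$|2\bar p(1|x)-1|\le2|\bar p(1|x)-\hat q(1|x)|\le2\sqrt2\,h_x.$$
The left side is the excess risk at $x$. Almost surely it is zero or at least $\gamma$, so it is at most $8h_x^2/\gamma$. Integrating gives $R(\hat q)-R^*\le8h^2(\bar p,\hat q)/\gamma$. ∎

**Lemma 1.** *Let $q$ be a conditional density of $(Y,Z)$, let $r\in(0,1]$, and put $g(z|w)=(1-r)q(z|w)+r/K$. Then*
$$\mathbb E_W\,\mathcal K\big(p(\cdot|W)\,\|\,g(\cdot|W)\big)\le2\log(e^2K/r)\,\big(2h^2(p,q)+r\big).$$

*Proof.* We use the standard comparison (see Birgé and Massart, 1998)
$$t\log t-t+1\le(2+\log_+t)(\sqrt t-1)^2.$$
With $v=\sqrt t$, it follows from $\log v\le(v-1)-(v-1)^2/2$ for $v\le1$, and from $\log v\le(v-1/v)/2$ for $v\ge1$.

Apply it to $t=p(z|w)/g(z|w)\le K/r$, multiply by $g(z|w)$ and sum over $z$. By convexity of the squared Hellinger distance, the divergence at $w$ is at most
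$$2\log(e^2K/r)\,(1-a(w)+r),\qquad a(w)=\sum_z\sqrt{p(z|w)q(z|w)}\in[0,1].$$
The Cauchy–Schwarz inequality gives $1-h^2(p,q)=\int\sqrt{\bar p\bar q}\,a\le(\mathbb E\,a(W))^{1/2}$. Hence $1-\mathbb E\,a(W)\le2h^2(p,q)$. ∎

**Lemma 2** (see Calafiore and Campi, 2005). *Let $(C_i)_{i\in J}$ be a finite nonempty family of closed convex sets in $\mathbb R^d$ with a common point. The least-norm point $\theta^\circ$ of their intersection is also the least-norm point of $\bigcap_{i\in I}C_i$ for some $I\subset J$ with $1\le|I|\le d$.*

*Proof.* If $\theta^\circ=0$, any singleton works. Otherwise, the open ball $\{\|\theta\|<\|\theta^\circ\|\}$ and the sets $C_i$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ of these sets has none. It contains the ball, since all the $C_i$ contain $\theta^\circ$. Its other members give $I$, by uniqueness of the least-norm point. ∎

**Lemma 3.** *Let $M\ge4$ and $0<\eta\le1/2$. Let $f_a(y)=1+\eta y_a$, $a\in[M]$, be densities with respect to the uniform law on $\{-1,1\}^M$. Suppose $X$ has a fixed law with a coordinate $i$ uniform on $[d]$. Given $X$, let $Y$ have density $f_{\theta_i}$, where $\theta\in[M]^d$. If $\eta^2\le d\log M/(8n)$, then every estimator based on $2n$ observations has worst-case $h^2$-risk at least $\eta^2/64$ and worst-case $\mathrm{tv}$-risk at least $\eta/16$.*

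*Proof.* Draw $\theta$ uniformly. Since $\mathcal K(f_a\|1)\le\eta^2$, the information about $\theta_i$ in the sample, even given the other coordinates, is at most $2n\eta^2/d\le\frac14\log M$. By Fano's inequality, any guess of $\theta_i$ is wrong with probability at least $1/4$.

For $a\ne b$ we have $h(f_a,f_b)\ge\eta/2$ and $\mathrm{tv}(f_a,f_b)=\eta/2$. Guess $\theta_i$ by the $f_a$ nearest to the estimate, with distances computed conditionally on block $i$. A wrong guess forces a conditional distance of at least $\eta/4$ from the truth. Averaging over the blocks gives both bounds. ∎

## References

Alquier, P. (2024). User-friendly introduction to PAC-Bayes bounds. *Foundations and Trends in Machine Learning* 17.

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM* 67.

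Ashtiani, H., Ben-David, S. and Mehrabian, A. (2018). Sample-efficient learning of mixtures. *AAAI*.

Baraud, Y. (2024). From robust tests to Bayes-like posterior distributions. *Probability Theory and Related Fields* 188.

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Annals of Statistics* 46.

Baraud, Y. and Birgé, L. (2020). Robust Bayes-like estimation: rho-Bayes estimation. *Annals of Statistics* 48.

Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

Bartlett, P., Jordan, M. and McAuliffe, J. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association* 101.

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* 4.

Calafiore, G. and Campi, M. (2005). Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming* 102.

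Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56.

Dempster, A., Laird, N. and Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B* 39.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Doron-Arad, I., Mehalel, I. and Mossel, E. (2026). Stochastic autoregressive learning. arXiv:2608.07224.

Hinton, G. and van Camp, D. (1993). Keeping the neural networks simple by minimizing the description length of the weights. *COLT*.

J
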